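\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Counting the unstable directions of learning in zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How chaotic is the behavior of players who learn a competitive game from experience? Simulations of Experience-Weighted Attraction (EWA) show positive Lyapunov exponents when memory is long, but a proof that typical trajectories are unstable, and a count of the unstable directions, have been missing. We provide both for almost every two-player zero-sum game, of any size, when payoffs are observed with arbitrarily small Gaussian shocks. Suppose that the equilibrium uses $k$ actions per player and that experience is discounted. As the memory loss $\alpha$ goes to zero, exactly $k-1$ Lyapunov exponents are of order $+\sqrt\alpha$, exactly $k-1$ are of order $-\sqrt\alpha$, and the others are $o(\sqrt\alpha)$. This holds from every initial condition and for every intensity of choice. Learning with long memory is therefore chaotic if and only if the equilibrium is mixed. The leading coefficient of the top exponent stays bounded away from zero as the shocks vanish.
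\end{abstract}

\noindent\textbf{Key Words:} EWA Learning, Zero-Sum Games, Chaos, Lyapunov Exponents, Random Matrix Products.

\noindent\textbf{JEL Class.:} C62, C73, D83.

\section{Introduction}

This paper is about two players who repeatedly face the same zero-sum game and adapt by Experience-Weighted Attraction (EWA) learning \citep{camerer}. We ask whether a small difference in their initial attractions dies out or grows exponentially, at what rate, and in how many independent directions. In other words, we ask for the Lyapunov spectrum of learning.

The starting point is the taxonomy of $2\times2$ games of \citet{pangallo}. Its account of fixed points is analytical, while its account of chaos rests on simulations. These suggest that chaos arises in cyclic games, is more common when memory is long, and survives noise. The same paper finds that the effect of memory on stability depends on how experience is discounted. For larger games, \citet{galla} simulate attractors of high Lyapunov dimension, and leave open whether this dimension stays bounded as the number of actions grows.

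We show that, for long memory, one feature of the game governs these phenomena. This is the number $k$ of actions that each player uses in the Nash Equilibrium (NE). If experience is discounted, learning has $k-1$ directions that expand at a rate proportional to the square root of the memory loss $\alpha$. So there is one such direction in a cyclic $2\times2$ game, and there are about $n/2$ on average in a random $n\times n$ zero-sum game. Under belief learning there are none.

The mechanism is as follows. With long memory, differences between attractions become large, say of size $R$. The players then use almost pure strategies, and switch action about once every $R$ rounds. Each switch comes slightly late and adds a bounded amount to $R$, while memory loss removes $\alpha R$ per round. The two effects balance at $R\approx\alpha^{-1/2}$. Each switch also shears nearby trajectories, by an amount that depends on where the moment of indifference falls between two rounds. Shears produced by different players do not commute, and their product grows exponentially in the number of switches. This growth, at rate $\sqrt\alpha$, beats the contraction at rate $\alpha$ due to forgetting.

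To turn this into a proof we assume that observed payoffs carry Gaussian shocks, which may be arbitrarily small. The shocks accumulate between switches and randomize their timing. The stretching itself comes from the learning rule, and our lower bound on the leading term of the top exponent does not deteriorate as the shocks shrink. We make no claim about exactly noiseless learning.

Sections \ref{sec:games} and \ref{sec:ewa} describe the games and the learning rule. Section \ref{sec:overview} states the main theorem and compares it with earlier work. Section \ref{sec:prelim} sets up coordinates, and Section \ref{sec:baseline} derives the theorem from five propositions. Section \ref{sec:ext} treats vanishing shocks, games that are nearly zero-sum, and belief learning. Section \ref{sec:concl} lists what remains open. The propositions are proved in the appendices.

\section{Classes of zero-sum games}
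\label{sec:games}

Player Row has $m\ge2$ actions and player Column has $n\ge2$. When they choose actions $i$ and $j$, Column pays $A_{ij}$ to Row. We index the players by $\mu\in\{R,C\}$ and write $x$ and $y$ for their mixed strategies. We call the game \emph{generic} if
\begin{itemize}
\item[(G1)] it has a unique NE $(x^\star,y^\star)$;
\item[(G2)] no row and no column of $A$ contains two equal entries;
\item[(G3)] $A_{ij}+A_{i'j'}\neq A_{ij'}+A_{i'j}$ whenever $i\ne i'$ and $j\neq j'$.
\end{itemize}
Lebesgue-almost every matrix is generic. An action is \emph{essential} if it has positive probability at the NE. Under (G1) both players have the same number $k$ of essential actions, and every other action is a strictly worse reply to the NE \citep{bks}. This gives two classes.

\medskip\noindent\textbf{Saddle-point games} have $k=1$. They include the dominance-solvable zero-sum games.

\medskip\noindent\textbf{Mixed games} have $k\ge2$. They include Matching Pennies. Every cyclic $2\times2$ game belongs to this class after rescaling one player's payoffs and adding terms that depend only on the opponent's action.

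\section{Experience-Weighted Attraction learning with payoff shocks}
\label{sec:ewa}

We use the form of EWA derived in \citet{pangallo}, with experience at its steady state, full weight on forgone payoffs, and updates based on the opponent's mixed strategy. We add shocks to the observed payoffs, in the spirit of \citet{bravo}. The vectors of attractions evolve as
\begin{equation}\label{eq:ewa}
\begin{split}
Q^R(t+1)&=(1-\alpha)Q^R(t)+\tilde\kappa\,\big[Ay(t)+\sigma\xi^R(t)\big],\\
Q^C(t+1)&=(1-\alpha)Q^C(t)+\tilde\kappa\,\big[-A^{\top}x(t)+\sigma\xi^C(t)\big],
\end{split}
\end{equation}
where $\tilde\kappa=1-(1-\alpha)(1-\kappa)$ and the $\xi^\mu(t)$ are independent standard Gaussian vectors. Strategies follow the logit rule, $x_i\propto\exp(\beta^RQ^R_i)$ and $y_j\propto\exp(\beta^CQ^C_j)$. The parameters are the memory loss $\alpha\in(0,1/2]$, the intensities of choice $\beta^\mu>0$, the discount rate of experience $\kappa\in[0,1]$, and the size of the shocks $\sigma>0$. The case $\kappa=1$ is discounted multiplicative weights, and $\kappa=0$ is belief learning.

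Only differences between a player's attractions matter, so the state space has dimension $d=m+n-2$. Let $J^{(T)}$ be the derivative of the state at time $T$ with respect to the initial state, holding the shocks fixed. The \emph{Lyapunov exponents} $\lambda_1\ge\dots\ge\lambda_d$ are the exponential growth rates of the singular values of $J^{(T)}$. They exist almost surely and are the same constants for every initial condition (Section \ref{sec:prelim}). Learning is \emph{chaotic} if $\lambda_1>0$. In this case the \emph{Lyapunov dimension} is $j+(\lambda_1+\dots+\lambda_j)/|\lambda_{j+1}|$, where $j$ is the last index at which the sum is nonnegative.

\section{Overview}
\label{sec:overview}

\begin{theorem}\label{thm}
Consider a generic zero-sum game with $k$ essential actions per player. Fix $\beta^R,\beta^C,\sigma>0$ and $\kappa\in(0,1]$. There are $c,C>0$ such that the following holds as $\alpha\to0$.

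\noindent(i) If $k=1$, then $\lambda_j=\log(1-\alpha)+O(e^{-c/\alpha})$ for all $j$.

\noindent(ii) If $k\geq 2$, then
\begin{align*}
c\sqrt\alpha\le\lambda_j\le C\sqrt\alpha,\qquad \lambda_{d+1-j}&=-\lambda_j+o(\sqrt\alpha)&&\text{for }1\le j\le k-1,\\
\lambda_j&=o(\sqrt\alpha)&&\text{for }k\le j\le d-k+1,
\end{align*}
and the Lyapunov dimension is $d-O(\sqrt\alpha)$.
\end{theorem}

If the NE is fully mixed, the second line is empty and exactly half of the exponents are positive. Table \ref{tab} combines the theorem with the result on belief learning in Section \ref{sec:ext}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Belief learning, $\kappa=0$ & Discounted experience, $\kappa>0$\\ \hline
Saddle-point games & all exponents $\sim-\alpha$ & all exponents $\sim-\alpha$\\ \hline
Mixed games & all exponents $\sim-\alpha$ & $k-1$ exponents of order $+\sqrt\alpha$\\ \hline
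\end{tabular}
\caption{Lyapunov exponents of EWA with long memory in generic zero-sum games.}
\label{tab}
\end{table}

Consider first large games. If $A$ is $n\times n$ with i.i.d.\ Gaussian entries, then $\Ex k=(1/2+o(1))n$, and $k>n/10$ with probability tending to one \citep{jonasson}. So the number of positive exponents and the Lyapunov dimension both grow linearly in $n$. This answers the question of \citet{galla} in our setting, which differs from theirs in having shocks and in letting $\alpha\to0$ before $n\to\infty$.

Consider next the known convergence results. The continuous-time limit of EWA, in which $\alpha$ and $\beta^\mu$ go to zero at a fixed ratio, converges in zero-sum games \citep{leonardos}, and so do perturbed best-response dynamics \citep{hh}. Theorem \ref{thm} shows that this stability is lost at any fixed intensity of choice, however small, once memory is long enough.

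Most rigorous work on chaos in games concerns other notions of chaos. Following the simulations of \citet{sato}, topological chaos was proved for fictitious play in a family of $3\times3$ games \citep{vss} and for multiplicative weights in congestion games \citep{ppp}. Topological chaos may be confined to a null set of initial conditions. \citet{bielawski} obtain absolutely continuous invariant measures, for one-dimensional maps that arise in congestion games. The closest results are those of \citet{cp} and \citet{ct}. They prove that multiplicative weights with $\alpha=0$ expands volume in zero-sum and related games, at an exponential rate while trajectories stay in a bounded set of attractions. But trajectories leave such sets \citep{bp18}, so this does not give a positive asymptotic exponent. In our setting volume actually contracts on average, by Proposition \ref{prop:stat}(i).

Several ingredients of the proof have a history. The determinant bound \eqref{eq:det} is a version of the volume inequality of \citet{cp}. The balance between switches and the size of attractions appears, for $2\times2$ games without memory loss, in \citet{bp19}. Our limiting flow is the Hamiltonian form of fictitious play \citep{vs}. The link between Fisher information and exponents is central to \citet{bbp}, and \citet{bxy} use small noise to prove positive exponents for the standard map. For the limiting matrix products we adapt the entropy method of \citet{furstenberg} and \citet{ledrappier}, in the fibered form used by \citet{lessa}, and the operator method of \citet{virtser}.

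\section{Preliminary steps}
\label{sec:prelim}

\subsection{Coordinates}

Number the actions of both players together and put $p=(x,y)\in\R^{m+n}$, $p^\star=(x^\star,y^\star)$ and
$M=\left(\begin{smallmatrix}0&A\\-A^\top&0\end{smallmatrix}\right)$.
Let $V$ be the $d$-dimensional space of vectors whose coordinates sum to zero for each player, and let $P$ be the orthogonal projection on $V$. The map $K=PM|_V$ is skew-symmetric. With $z_t=PQ(t)/\tilde\kappa$, $r=1-\alpha$ and $z^\star=PMp^\star$, Eq.~\eqref{eq:ewa} becomes
\begin{equation}\label{eq:z}
z_{t+1}=\Phi(z_t)+\sigma W_t,\qquad \Phi(z)=rz+z^\star+K\big(p(z)-p^\star\big).
\end{equation}
Here the $W_t$ are standard Gaussian on $V$, and $p=\nabla\Psi$, where
\[
\Psi(z)=\sum_\mu\frac1{b^\mu}\log\sum_{i\text{ of player }\mu}e^{b^\mu z_i},\qquad b^\mu=\beta^\mu\tilde\kappa .
\]

A \emph{pair} consists of two actions $i\neq j$ of the same player $\mu$. We identify it, up to sign, with the vector $e\in V$ such that $\ip ez=z_j-z_i$. The Jacobian of $\Phi$ is
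\[
J(z)=rI+KS(z),\qquad S(z)=\sum_{\text{pairs}}b^\mu p_ip_j\,ee^\top .
\]
The quantity $w(z)=\sum_{\text{pairs}}b^\mu p_ip_j$ measures how mixed play is. Since $S$ is positive semidefinite, $KS$ has the same eigenvalues as the skew map $S^{1/2}KS^{1/2}$. Hence
\begin{equation}\label{eq:det}
\det J(z)\ge r^d,\qquad \log\big\|(J(z)/r)^{\pm1}\big\|\le Cw(z).
\end{equation}
In particular $J^{-1}$ is bounded, and $\Phi$ is a diffeomorphism by Hadamard's theorem. We write $J_t=J(z_t)$, so that $J^{(T)}=J_{T-1}\cdots J_0$. Throughout, $c$ and $C$ are positive constants that do not depend on $\alpha$.

The chain \eqref{eq:z} has a positive continuous transition density, and $\Ex|z_1|\le r|z_0|+C$. So it has a unique stationary law, which is ergodic and has a positive density $\rho$. Oseledets' theorem gives the exponents for $\rho$-almost every starting point. It then gives them for every starting point, because $z_1$ always has a density. From now on $(z_t)$ is stationary unless we say otherwise.

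\subsection{Essential directions and shears}

Let $E$ be the span of the pairs of essential actions. It has dimension $2h$, where $h=k-1$. Let $\pi$ be the orthogonal projection of $V$ on $E$, with kernel $E^\perp$. In $z^\star$ the essential actions of a player have equal coordinates and her other actions have smaller ones, so $\pi z^\star=0$. The map $\Omega=\pi K|_E$ is invertible, because if $\Omega u=0$ then $p^\star+\varepsilon u$ is a NE for small $\varepsilon$. It follows that $V=KE\oplus E^\perp$.

The formula $\omega(Ku,Ku')=\ip{Ku}{u'}$ defines a symplectic form on $KV$, which is also nondegenerate on $KE$. For two pairs, $\omega(Ke,Ke')$ is zero if they belong to the same player, and nonzero otherwise by (G3). The \emph{shears}
\[
T_e(a)=I+a\,Kee^\top
\]
satisfy $T_e(a)T_e(a')=T_e(a+a')$. They act on $KV$ as the symplectic maps $z\mapsto z+a\,\omega(z,Ke)Ke$. If $e$ is essential, they preserve $KE$ and fix $E^\perp$ pointwise.

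Finally, for a linear map $G$ and a subspace $F$, we write $|G|_F$ for the factor by which $G$ multiplies volumes in $F$.

\section{Baseline scenario}
\label{sec:baseline}

In this section the game is generic and $\kappa,\sigma>0$ are fixed. We show that over about $\alpha^{-1/2}$ rounds the Jacobian is close to a product of independent shears. We then analyze such products, and finally return to the true exponents.

\subsection{The stationary state}

Memory loss removes entropy at a rate of order $\alpha$ at most. So the shocks must add little entropy, which forces $\rho$ to be nearly flat and makes ties between attractions rare.

\begin{proposition}\label{prop:stat}
For small $\alpha$ the following statements hold.

\noindent(i) $d\log r\le\lambda_1+\dots+\lambda_d<0$, and $\Ex w(z_0)\le C\sqrt\alpha$.

\noindent(ii) For each $\tau>0$, the sums $\sum_{0\le t<\tau/\sqrt\alpha}w(z_t)$ are uniformly integrable as $\alpha\to0$.

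\noindent(iii) For each $\varepsilon>0$ there is $c>0$ with $\Pb(|\alpha z_0-z^\star|>\varepsilon)\le e^{-c/\alpha}$. Hence, outside an event of probability $e^{-c/\alpha}$, every inessential action has $p_i(z_0)\le e^{-c/\alpha}$.

\noindent(iv) $\Ex|\pi z_0|\le C\big(1+\Ex w(z_0)/\alpha\big)$, and one constant $C$ works for all $\sigma\le1$.
\end{proposition}

Appendix \ref{app:stat} contains the proof.

\subsection{A single switch}

While one action overtakes another, the difference between their attractions is a random walk with positive drift. The size of the resulting shear is the total amount of mixing along this walk. Fix $b,v>0$ and $\sigma\ge0$. Let $(X_t)_{t\in\mathbb Z}$ be a random walk with $X_0=0$ and $N(v,2\sigma^2)$ increments, and define
\[
g(s)=\frac{b}{4\cosh^2(bs/2)},\qquad a(s)=\sum_{t\in\mathbb Z}g(s+X_t),\qquad
\mathcal A_\sigma(B)=\frac1v\,\Ex\int_\R\mathbf 1\{a(s)\in B\}\frac{g(s)}{a(s)}\,ds .
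\]

\begin{proposition}\label{prop:amp}
$\mathcal A_\sigma$ is an absolutely continuous probability law on $(0,\infty)$ with mean $1/v$. It is weakly continuous in $\sigma\ge0$. If $\sigma>0$, then $\sum_{t\ge0}g(s+X_t)$ converges in law to $\mathcal A_\sigma$ as $s\to-\infty$.
\end{proposition}

This is proved in Appendix \ref{app:amp}. Note that $\mathcal A_0$ is not a point mass. It describes a noiseless crossing with a uniformly distributed phase.

\subsection{The long-memory limit}

Let $k\ge2$. For $u\in E$, the \emph{leader} of a player is her essential action with the largest coordinate. Let $\ell(u)$ be the profile of pure strategies in which both players use their leaders, and consider the piecewise linear motion
\begin{equation}\label{eq:flow}
\dot u=\Omega\big(\ell(u)-p^\star\big).
\end{equation}
A \emph{switch} occurs when one action $j$ reaches a leader $i$ and there is no other tie for the lead. The rate of change of $u_j-u_i$ is then the payoff advantage $v$ of $j$ over $i$ against the opponent's leader. It is nonzero by (G2), and equal on both sides of the tie. So $v>0$, and $j$ becomes the leader. The orbit $\varphi_tu$ is \emph{regular} on $[0,\tau]$ if its only ties for the lead are finitely many switches in $(0,\tau)$.

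To the successive switches of a regular orbit, with pairs $e_1,\dots,e_N$, attach independent \emph{amplitudes} $a_1,\dots,a_N$. Each has law $\mathcal A_\sigma$, with the drift $v$ of that switch and with $b=\kappa\beta^\mu$ for the player who makes it. Put
\[
G^{(\tau)}=T_{e_N}(a_N)\cdots T_{e_1}(a_1).
\]

\begin{proposition}\label{prop:limit}
(i) Let $\alpha\to0$, with deterministic initial states such that $\alpha z_0\to z^\star$ and $\sqrt\alpha\,\pi z_0\to u$. If the orbit of $u$ is regular on $[0,\tau]$ and $T=\lfloor\tau/\sqrt\alpha\rfloor$, then
\[
\Big(\sqrt\alpha\,\pi z_T,\ J^{(T)},\ \sum_{t<T}w(z_t)\Big)\ \longrightarrow\ \Big(\varphi_\tau u,\ G^{(\tau)},\ a_1+\dots+a_N\Big)\quad\text{in law}.
\]
(ii) Every sequence $\alpha\to0$ has a subsequence along which the stationary law of $\sqrt\alpha\,\pi z_0$ converges to an absolutely continuous law $f$. For every $\tau$, $f$-almost every orbit is regular on $[0,\tau]$, the number $N$ of its switches has finite mean, and $\varphi_\tau$ preserves $f$.
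\end{proposition}

The proof is in Appendix \ref{app:limit}. Fix such a subsequence and draw $u$ from $f$. For integer $\tau$, $G^{(\tau)}$ is then a product of $\tau$ stationary symplectic matrices on $KE$, with integrable logarithmic norm. It has Lyapunov exponents $\gamma_1\ge\dots\ge\gamma_{2h}$, which satisfy $\gamma_{2h+1-j}=-\gamma_j$. They may be random, since we do not know that \eqref{eq:flow} is ergodic.

\subsection{The Lyapunov spectrum}

Every orbit of \eqref{eq:flow} keeps using all essential actions, so its shears generate the whole symplectic group of $KE$. This leaves no neutral direction.

\begin{proposition}\label{prop:prod}
(i) If a random $j$-dimensional subspace $F\subset KE$ is independent of the amplitudes given $u$, then $\tau^{-1}\log|G^{(\tau)}|_F\to\gamma_1+\dots+\gamma_j$ almost surely.

\noindent(ii) $\gamma_h>0$ almost surely.
\end{proposition}

Lyapunov exponents are not continuous in general, so convergence over bounded rescaled times does not by itself determine them. The next result supplies the missing step.

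\begin{proposition}\label{prop:conv}
Along the subsequence,
\[
\alpha^{-1/2}(\lambda_1,\dots,\lambda_d)\longrightarrow(\Ex\gamma_1,\dots,\Ex\gamma_h,\,0,\dots,0,\,-\Ex\gamma_h,\dots,-\Ex\gamma_1).
\]
\end{proposition}

These two propositions are proved in Appendices \ref{app:prod} and \ref{app:conv}.

\begin{proof}[Proof of Theorem \ref{thm}]
By \eqref{eq:det}, $|\lambda_j-\log r|\le C\,\Ex w(z_0)$. If $k=1$, every pair contains an inessential action, and Proposition \ref{prop:stat}(iii) gives claim (i). If $k\ge2$, Proposition \ref{prop:stat}(i) gives $|\lambda_j|\le C\sqrt\alpha$. Every sequence $\alpha\to0$ has a subsequence along which Proposition \ref{prop:conv} holds with $\Ex\gamma_h>0$. This proves the other statements on the exponents. Finally, the sum of all exponents is negative and $O(\alpha)$, while $\lambda_d\le-c\sqrt\alpha$. So the Lyapunov dimension is $d-(\lambda_1+\dots+\lambda_d)/\lambda_d=d-O(\sqrt\alpha)$.
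\end{proof}

\section{Extensions}
\label{sec:ext}

We now vary the shocks, the payoffs and the discounting of experience, one at a time. The proofs are in Appendix \ref{app:ext}.

\subsection{Vanishing shocks}

Smaller shocks may require longer memory before Theorem \ref{thm} applies. They do not make the leading term of the top exponent small.

\begin{proposition}\label{prop:small}
In a generic mixed game with $\kappa>0$, there is $c_0>0$ such that
\[
\liminf_{\alpha\to0}\lambda_1/\sqrt\alpha\ge c_0\qquad\text{for every }\sigma\in(0,1].
\]
\end{proposition}

\subsection{Nearly zero-sum payoffs}

For each small $\alpha$, the same spectrum occurs on an open set of bimatrix games.

\begin{proposition}\label{prop:near}
Let $A$ be generic with $k=m=n$, and fix $\kappa,\sigma,C_1>0$. The estimates on the exponents in Theorem \ref{thm}(ii) hold uniformly over all bimatrix games whose payoffs are within $C_1\sqrt\alpha$ of $(A,-A)$.
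\end{proposition}

\subsection{Belief learning}

When $\kappa=0$, new payoffs receive weight $\alpha$, so longer memory also slows down the updates. The change in the role of memory that \citet{pangallo} found at the fixed point of Matching Pennies then extends to the global dynamics.

\begin{proposition}\label{prop:belief}
If $\kappa=0$, then in every zero-sum game $\lambda_j=-\alpha+o(\alpha)$ for all $j$.
\end{proposition}

\section{Conclusion}
\label{sec:concl}

For EWA with long memory, discounted experience and small payoff shocks, we have counted the Lyapunov exponents of leading order in almost every zero-sum game. Each action in the support of a player's equilibrium strategy, beyond the first, contributes one unstable direction.

Several questions remain. Our threshold on $\alpha$ comes from a compactness argument and is not explicit. When the NE is not fully mixed, we have not determined the signs of the exponents that are $o(\sqrt\alpha)$, although we expect them to be negative. The proof does not cover $\sigma=0$, or the noise due to sampling of actions that \citet{pangallo} simulate. Games far from zero-sum also need new ideas, since the determinant bound \eqref{eq:det} can fail there.

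\appendix

\section{Proof of Proposition \ref{prop:stat}}
\label{app:stat}

\noindent\emph{Claim (i).} Write $\mathcal H$ for differential entropy and $\mathcal I(\rho)=\int|\nabla\rho|^2/\rho$ for Fisher information. The density $\rho$ is bounded and has finite variance, so its entropy is finite. Since $\Phi$ is a diffeomorphism,
\[
\mathcal H(\Phi(z_0))=\mathcal H(z_0)+\Ex\log\det J_0=\mathcal H(z_0)+\textstyle\sum_j\lambda_j .
\]
De Bruijn's identity states that $\frac{d}{ds}\mathcal H(X+\sqrt sW)=\frac12\mathcal I(X+\sqrt sW)$ for an independent standard Gaussian $W$, and the right side is nonincreasing in $s$ \citep{stam}. Also $\mathcal H(X+\sqrt sW)\ge\mathcal H(X)$. Taking $X=\Phi(z_0)$ and using $\mathcal H(z_1)=\mathcal H(z_0)$, we get
\begin{equation}\label{eq:fisher}
0<\tfrac12\sigma^2\mathcal I(\rho)\le-\textstyle\sum_j\lambda_j\le-d\log r .
\end{equation}

Fix a pair $e$ and put $D_t=\ip e{z_t}$. Let $B\subset V$ be defined by the coordinates of the other player, so that it is invariant under translations along $e$. The density of $D_0$ on the event $\{z_0\in B\}$ has total variation at most $C\int_B|\nabla\rho|$. By the Cauchy--Schwarz inequality,
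\begin{equation}\label{eq:dens}
\Pb(D_0\in ds,\ z_0\in B)\le C\sqrt{\mathcal I(\rho)\,\Pb(z_0\in B)}\,ds\le C\sqrt{\alpha\,\Pb(z_0\in B)}\,ds .
\end{equation}
With $b=\kappa\min_\mu\beta^\mu$ we have $p_ip_j\le e^{-b|D_0|}$. Taking $B=V$ gives $\Ex w\le C\sqrt{\mathcal I(\rho)}\le C\sqrt\alpha$.

\medskip\noindent\emph{Claim (ii).} It suffices to treat $\sum_te^{-b|D_t|}$ for one pair. Let $B$ be the set where two coordinates of the other player are within $\varepsilon/\sqrt\alpha$ of each other. By \eqref{eq:dens}, applied to her pairs, $\Pb(z_0\in B)\le C\varepsilon$. By \eqref{eq:dens} again, the terms with $z_t\in B$ have total expectation at most $C\tau\sqrt\varepsilon$. It remains to show that, for fixed $\varepsilon$, the sum of the other terms is bounded in $L^2$.

Start from any $z_0\notin B$, and let $T'=\lfloor\varepsilon'/\sqrt\alpha\rfloor$ with $\varepsilon'$ small relative to $\varepsilon$. Outside an event of probability $e^{-c/\sqrt\alpha}$, the differences between the other player's coordinates keep their signs and stay larger than $\varepsilon/(2\sqrt\alpha)$ in modulus until time $T'$. Her strategy is then within $e^{-c/\sqrt\alpha}$ of one pure strategy. So $D_t$ stays within distance one of the Gaussian process
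\[
\hat D_{t+1}=r\hat D_t+v+\sigma\ip e{W_t},\qquad\hat D_0=D_0,
\]
where $v\ne0$ by (G2). For $t\le T'$ we have $|\Ex\hat D_t|\ge|v|t/2-|D_0|$ and $\operatorname{Var}\hat D_t\le2\sigma^2t$. Hence $\Ex e^{-b|\hat D_t|}\le Ce^{-ct}$ once $t\ge4|D_0|/|v|$, and
\[
\Ex\Big[\sum_{t<T'}e^{-b|D_t|}\,\Big|\,z_0\Big]\le C(1+|D_0|)\qquad\text{for }z_0\notin B .
\]
The Markov property and \eqref{eq:dens} now give, in the stationary state,
\[
\Ex\Big(\sum_{t<T'}e^{-b|D_t|}\mathbf 1\{z_t\notin B\}\Big)^2\le CT'\,\Ex\big[e^{-b|D_0|}(1+|D_0|)\big]\le C .
\]
A bounded number of windows of length $T'$ covers $[0,\tau/\sqrt\alpha)$.

\medskip\noindent\emph{Claim (iii).} Extend the stationary chain to negative times. Iterating \eqref{eq:z} gives
\begin{equation}\label{eq:belief}
\alpha z_t=PM\bar p_t+\zeta_t,\qquad\bar p_{t+1}=\bar p_t+\alpha\big(p(z_t)-\bar p_t\big),
\end{equation}
where $\bar p_t$ is the discounted average of past strategies and $\zeta_t$ is a centered Gaussian vector with covariance at most $\alpha\sigma^2I$. If $|\zeta_t|\le\eta$, then $p(z_t)$ is a $C(\eta+\alpha)$-best reply to $\bar p_t$.

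Along every solution of the best-response dynamics $\dot{\bar p}\in\mathrm{BR}(\bar p)-\bar p$ in a zero-sum game, the duality gap at time $\tau$ is at most $e^{-\tau}$ times its initial value \citep{hs}. By (G1), we can therefore fix $\tau$ so that every solution satisfies $|PM\bar p(\tau)-z^\star|\le\varepsilon/4$. Consider paths \eqref{eq:belief} with $|\zeta_t|\le\eta$ for $-\lceil\tau/\alpha\rceil\le t\le0$, interpolated on the time scale $\alpha t$. They are uniformly Lipschitz. As $\eta,\alpha\to0$, all their limits solve the best-response dynamics, because $\mathrm{BR}$ has a closed graph and convex values. So, for a fixed small $\eta$ and all small $\alpha$, they satisfy $|\alpha z_0-z^\star|\le\varepsilon$. The condition on $\zeta_t$ fails with probability at most $e^{-c/\alpha}$. The last statement of the claim follows from the form of $z^\star$.

\medskip\noindent\emph{Claim (iv).} The function $H(z)=\Psi(z)-\ip{p^\star}z$ is convex, has gradient $p-p^\star$ and Hessian $S$, and satisfies $H(z)\ge c|\pi z|$. Skew-symmetry gives $\ip{p-p^\star}{K(p-p^\star)}=0$, and the equilibrium condition gives $\ip{p-p^\star}{z^\star}\le0$. By convexity,
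\[
\ip{\nabla H(z)}{\Phi(z)-z}\le-\alpha\ip{\nabla H(z)}z\le-\alpha\big(H(z)-H(0)\big).
\]
Since $w(z+z')\le e^{C|z'|}w(z)$, the Taylor remainder in $H(z_1)-H(z_0)$ has conditional mean at most $Cw(z_0)e^{C|\alpha z_0|}$. By \eqref{eq:belief}, splitting according to whether $|\zeta_0|\le1$, the mean of this bound is at most $C\,\Ex w+C\alpha$. Stationarity gives
\begin{equation}\label{eq:energy}
\alpha\,\Ex H(z_0)\le C\alpha+C\,\Ex w(z_0),
\end{equation}
with constants that are uniform in $\sigma\le1$.\qed

\section{Proof of Proposition \ref{prop:amp}}
\label{app:amp}

Almost surely $|X_t|$ grows linearly, so $a(s)$ extends to a meromorphic function of $s$. Its double poles do not cancel, since they all have the same leading coefficient. So $a$ is real analytic and not constant, and preimages of null sets under $a$ are null. Hence $\mathcal A_\sigma$ is absolutely continuous. For bounded continuous $\psi$,
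\begin{equation}\label{eq:palm}
\int a\,\psi(a)\,\mathcal A_\sigma(da)=\frac1v\int g(s)\,\Ex\psi(a(s))\,ds .
\end{equation}
Since $\int g=1$, the first moment is $1/v$.

Let $\sigma>0$ and $a^+(s)=\sum_{t\ge0}g(s+X_t)$. The renewal theorem \citep[XI.9]{feller} says that the measures $\sum_{t\ge0}\Pb(s+X_t\in\cdot)$ have uniformly bounded mass on unit intervals, and converge vaguely to $1/v$ times Lebesgue measure as $s\to-\infty$. Let $\psi$ be bounded and Lipschitz, and write
\[
\Ex\big[a^+\psi(a^+)\big]=\sum_{t\ge0}\Ex\big[g(s+X_t)\,\psi(a^+)\big].
\]
In the term with index $t$, replace $a^+$ by its part with indices within $L$ of $t$. Because $g(s)g(s')\le Ce^{-b|s|/2}e^{-b|s-s'|/2}$, the total error is at most $C\sum_{t>L}\Ex e^{-b|X_t|/2}$. This tends to zero as $L\to\infty$, uniformly in $s$. For fixed $L$, the terms with $t<L$ vanish as $s\to-\infty$. To the others we apply the Markov property at time $t-L$ and the renewal theorem. Their sum converges to
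\[
\frac1v\int g(s)\,\Ex\psi\Big(\sum_{|t|\le L}g(s+X_t)\Big)ds .
\]
Letting $L\to\infty$ shows that $\Ex[a^+\psi(a^+)]$ converges to \eqref{eq:palm}. The laws of $a^+$ are tight in $(0,\infty)$: their means are bounded, and $a^+$ is at least the value of $g$ at the overshoot of the walk over zero, which is tight. So $\mathcal A_\sigma$ is a probability law and is the limit in law of $a^+$.

If $\sigma=0$, then $a$ has period $v$ and $\int_\R g/a=\int_0^v1$, so $\mathcal A_0$ is a probability law too. Finally, \eqref{eq:palm} is continuous in $\sigma\ge0$ by dominated convergence. This gives vague continuity on $(0,\infty)$, and hence weak continuity.\qed

\section{Proof of Proposition \ref{prop:limit}}
\label{app:limit}

\noindent\emph{Claim (i).} With probability tending to one, every sum of $l$ consecutive shocks before time $T$ has norm at most $\sqrt l\log(1/\alpha)$. On this event $\alpha z_t\to z^\star$ uniformly in $t\le T$, so the inessential actions have exponentially small probability, and
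\begin{equation}\label{eq:track}
\sqrt\alpha\,\pi z_t=u+\sqrt\alpha\sum_{t'<t}\pi K\big(p(z_{t'})-p^\star\big)+o(1).
\end{equation}
The claim concerns arbitrary sequences of initial states. So, by the Markov property, it suffices to prove it on intervals with at most one switch, and independence of the amplitudes then follows. If there is no switch, \eqref{eq:track} keeps both strategies exponentially close to the leaders, and $J^{(T)}\to I$.

Suppose that Row switches from $i$ to $j$, with pair $e$ and drift $v$. The case of Column is symmetric. As long as $\sqrt\alpha\,\pi z_t$ is within a small fixed distance of $\varphi_{t\sqrt\alpha}u$, Column's strategy is pure and Row's is supported on $\{i,j\}$, up to errors $e^{-c/\sqrt\alpha}$. By \eqref{eq:track}, Row's coordinates then follow the orbit up to $o(1)$. So her strategy is within $o(1)$ of her leader along the orbit, except during $o(T)$ rounds. By \eqref{eq:track} again, Column's coordinates follow the orbit up to $o(1)$. The fixed distance is therefore never reached. With $D_t=\ip e{z_t}$, and up to errors $O(e^{-c/\sqrt\alpha})$,
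\[
D_{t+1}=rD_t+v+\sigma\ip e{W_t},\qquad w(z_t)=g_\alpha(D_t),\qquad J_t=r\,T_e\big(g_\alpha(D_t)/r\big),
\]
where $g_\alpha$ is the function $g$ with parameter $b^R=\kappa\beta^R+O(\alpha)$. Products of these shears over any interval have norm $O(T)$, so the errors remain negligible in the product. Thus $J^{(T)}=r^T\,T_e\big(\sum_{t<T}g_\alpha(D_t)/r\big)+o(1)$.

Let $t_0$ be the first time with $D_t\ge-\alpha^{-1/8}$, so that $D_{t_0}\to-\infty$. During the next $\alpha^{-1/4}$ rounds $|D_t|=O(\alpha^{-1/4})$, and $D_t$ differs by $o(1)$ from the random walk with the same starting point, drift and shocks. At all other times before $T$ we have $|D_t|\ge\alpha^{-1/8}$, and these times contribute $o(1)$ to the sum. The later terms of the random walk are negligible too. Since $\log g$ is Lipschitz, Proposition \ref{prop:amp} shows that $\sum_{t<T}g_\alpha(D_t)$ converges in law to $\mathcal A_\sigma$.

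\medskip\noindent\emph{Claim (ii).} The densities $f_\alpha$ of $\sqrt\alpha\,\pi z_0$ are tight by Proposition \ref{prop:stat}(i) and (iv). They satisfy $\int|\nabla f_\alpha|\le C$ by \eqref{eq:fisher}. So they are relatively compact in $L^1$, which gives $f$.

After switches with pairs $e_1,\dots,e_N$ and drifts $v_1,\dots,v_N$, induction on $N$ gives
\[
\varphi_tu=\big(I+v_N^{-1}\Omega e_Ne_N^\top\big)\cdots\big(I+v_1^{-1}\Omega e_1e_1^\top\big)u+t\,\dot u_N ,
\]
where $\dot u_N$ is the current velocity. The matrix is invertible. Multiple ties lie in subspaces of codimension two, so the points $u$ that reach one after a given finite sequence of switches lie in finitely many hyperplanes. The same holds for the points that are at a tie at time $0$ or $\tau$. So, outside a null set, regularity can fail only through an accumulation of switches.

Let $N\le\infty$ count the switches before time $\tau$ and before any accumulation. By Proposition \ref{prop:stat}(iii) and Skorokhod's representation, we may assume that $\alpha z_0\to z^\star$ and $\sqrt\alpha\,\pi z_0\to u$ almost surely. Each amplitude has mean $1/v\ge c$. Applying claim (i) to regular initial segments, and then Fatou's lemma, we get
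\[
c\,\Ex N\le\liminf T\,\Ex w(z_0)\le C\tau .
\]
So switches do not accumulate. Invariance of $f$ follows from claim (i) and stationarity.\qed

\section{Proof of Proposition \ref{prop:prod}}
\label{app:prod}

We need two facts about symplectic groups. Two subspaces of $U$ are \emph{in general position} if their intersection is zero or their sum is $U$.

\begin{lemma}\label{lem}
Let $U=KE$ or $U=KV$.

\noindent(i) Let $e_1,e_2,\dots$ be pairs such that $\{Ke_l:l\ge N\}$ spans $U$ for every $N$. For large $N$, the map $(a_1,\dots,a_N)\mapsto T_{e_N}(a_N)\cdots T_{e_1}(a_1)\in\Sp(U)$ is a submersion almost everywhere.

\noindent(ii) For subspaces $F,F'\subset U$, the spaces $GF$ and $F'$ are in general position for Haar-almost every $G\in\Sp(U)$.
\end{lemma}

\begin{proof}
(i) Identify the Lie algebra of $\Sp(U)$ with the symmetric square of $U$, so that $T_e$ is generated by $y^2$ with $y=Ke$. Up to a nonzero constant,
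\[
[y^2,y'y'']=\omega(y,y')\,yy''+\omega(y,y'')\,yy' .
\]
Each tail of the sequence contains pairs of both players, because the vectors $Ke$ of one player span an isotropic space. For $y,y'$ of different players, (G3) shows that $[y^2,y'^2]$ is a nonzero multiple of $yy'$. For $y''$ of the same player as $y$, $[y^2,y'y'']$ is then a nonzero multiple of $yy''$. So the shears of each tail generate $\Sp(U)$.

The Zariski closures of the images of our maps are irreducible and increase with $N$, so they are eventually constant. The final one is invariant under left multiplication by the shears of a tail, and hence equals $\Sp(U)$. A polynomial map with Zariski dense image is a submersion outside a proper algebraic set.

(ii) The exceptional $G$ form an algebraic subset of the connected group $\Sp(U)$, so it suffices to find one good $G$. Suppose that $0\ne z\in F\cap F'$ and $F+F'\ne U$. Choose $y\notin F+F'$ with $\omega(z,y)\ne0$, and let $G=I+\omega(\cdot,y)y$. Then $GF\cap F'=\{z'\in F\cap F':\omega(z',y)=0\}$ has smaller dimension. Repeat until the spaces are in general position.
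\end{proof}

\noindent\emph{Claim (i).} The continuous function $\ip{\ell(u)-p^\star}u$ is comparable to $|u|$. It is constant along \eqref{eq:flow}, because $\Omega$ is skew. Hence
\begin{equation}\label{eq:bounded}
|\varphi_tu|\le C|u| .
\end{equation}
Since $\Omega$ is invertible, the time average of $\ell(\varphi_tu)$ converges to $p^\star$. So every essential action leads at arbitrarily late times, and the pairs in each tail of the sequence of switches span $E$. By Lemma \ref{lem}(i) and Proposition \ref{prop:amp},
\begin{equation}\label{eq:ac}
\text{given $u$, the law of $G^{(\tau)}$ on $\Sp(KE)$ is absolutely continuous for all large $\tau$.}
\end{equation}
Condition on $u$ and $F$, and fix such an integer $\tau$. The Oseledets filtration of the product that starts at time $\tau$ is independent of $G^{(\tau)}$. By Lemma \ref{lem}(ii), $G^{(\tau)}F$ is almost surely in general position with all its members. So its volume grows at rate $\gamma_1+\dots+\gamma_j$.

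\medskip\noindent\emph{Claim (ii).} By Kolmogorov's zero--one law, $\gamma_h$ is a function of $u$. It is nonnegative and invariant under $\varphi_1$. Suppose that it vanishes with positive probability, and condition $f$ on this event.

Let $\mathcal F$ be the compact manifold of isotropic flags $F\subset L\subset KE$ with dimensions $h-1$ and $h$. Consider the Markov chain $(u_\tau,F_\tau,L_\tau)=(\varphi_\tau u,G^{(\tau)}F,G^{(\tau)}L)$ in integer time. Its transition law is continuous at every $u$ that is regular on $[0,1]$. So a limit of time averages gives a stationary law with first marginal $f$, and we use this law. Since $\Sp(KE)$ acts transitively on $\mathcal F$, \eqref{eq:ac} and stationarity show that $(F,L)$ has an absolutely continuous law given $u$.

Use a Euclidean norm compatible with $\omega$, and write $F^\omega$ for the symplectic complement of $F$. Given $F$, the space $L$ is a point of the projective line of the symplectic plane $F^\omega/F$. Let $\nu_{u,F}$ be its conditional law, with density $q(u,F,L)$ with respect to angle. The map $G^{(\tau)}$ preserves area between these planes. So it acts on angles with derivative $e^{-2\chi}$, where $\chi=\log|G^{(\tau)}|_L-\log|G^{(\tau)}|_F$. By claim (i) and Birkhoff's theorem, $\Ex\chi=\tau\,\Ex\gamma_h=0$. Put
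\[
Y=e^{-2\chi}\,\frac{q(u_\tau,F_\tau,L_\tau)}{q(u,F,L)} .
\]
Integrating first over $L$ and changing variables gives $\Ex Y\le1$. So $\log Y+2\chi$ has an integrable positive part. It is also a difference of two finite random variables with the same law. Such a difference has mean zero, as one sees by truncating both variables to $[-N,N]$ and applying monotone convergence to the positive and negative parts. Thus $\Ex\log Y=0$, and Jensen's inequality forces $Y=1$ almost surely. This says that $G^{(\tau)}$ maps $\nu_{u,F}$ to $\nu_{u_\tau,G^{(\tau)}F}$ almost surely.

Fix a typical $(u,F)$ and take $\tau$ as in \eqref{eq:ac}. The maps $G$ that send $\nu_{u,F}$ to $\nu_{u_\tau,GF}$ form a set of positive Haar measure. By Fubini's theorem, this set has positive measure in some coset of the stabilizer of $F$. Two of its elements $G,G'$ in that coset give the same image, so $G^{-1}G'$ preserves $\nu_{u,F}$. The subgroup of the stabilizer that preserves $\nu_{u,F}$ therefore has positive Haar measure, and so contains the identity component. This component acts on $F^\omega/F$ as $\mathrm{SL}_2(\R)$, which preserves no probability law on the projective line. This is a contradiction.\qed

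\section{Proof of Proposition \ref{prop:conv}}
\label{app:conv}

Define $J^\circ(z)$ like $J(z)$, keeping only the essential pairs in $S(z)$. It satisfies \eqref{eq:det}, preserves $KE$ and equals $rI$ on $E^\perp$. The proof of Proposition \ref{prop:limit}(i) applies to it without change. By Proposition \ref{prop:stat}(iii),
\begin{equation}\label{eq:close}
\Pb\big(\|J_t-J^\circ_t\|>e^{-c/\alpha}\big)\le e^{-c/\alpha}.
\end{equation}
Both $J$ and $J^\circ$ preserve $KV$ and act as $rI$ on $V/KV$. This quotient only contributes exponents $\log r=o(\sqrt\alpha)$, so we restrict all matrices to $KV$.

Let $\Lambda_j$ and $\Lambda^\circ_j$ be the sums of the $j$ largest exponents of $J$ and $J^\circ$. Let $\Gamma_j$ be the expected sum of the $j$ largest exponents of $G^{(\tau)}$, whose spectrum on $KV$ consists of the $\gamma_i$ and zeros. We must show that $\Lambda_j/\sqrt\alpha\to\Gamma_j$. Put $s_j(T)=\Ex\log\|\wedge^jJ^{(T)}\|$, and define $s^\circ_j(T)$ in the same way. Subadditivity gives $T\Lambda_j\le s_j(T)$ and $T\Lambda_j^\circ\le s^\circ_j(T)$.

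We use the following construction twice. There is a stationary Markov chain $(z_t,F_t)$, with $\dim F_t=j$ and $F_{t+1}=J_tF_t$, such that $\Ex\log|J_0|_{F_0}=\Lambda_j$. To obtain it, start from a uniformly random subspace independent of $(z_t)$, whose volume grows at rate $\Lambda_j$, and take a weak limit of the time-averaged laws. The same construction applies to $J^\circ$ on $KE$.

\medskip\noindent\emph{Step 1: the essential directions.} Take the chain for $J^\circ$ on $KE$, with $j\le 2h$ and $T=\lfloor1/\sqrt\alpha\rfloor$. Along a further subsequence, $(\sqrt\alpha\,\pi z_0,F_0)$ converges in law to some $(u,F)$. By Proposition \ref{prop:limit}(i), this limit is stationary for the chain $(\varphi_\tau u,G^{(\tau)}F)$, with amplitudes independent of $F$ given $u$. By \eqref{eq:det} and Proposition \ref{prop:stat}(ii), expectations converge:
\[
\Ex\log|J^{\circ(T)}|_{F_0}\longrightarrow\Ex\log|G^{(1)}|_F=\Ex(\gamma_1+\dots+\gamma_j).
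\]
The equality follows from Birkhoff's theorem and Proposition \ref{prop:prod}(i). The left side is $T$ times the sum of the $j$ largest exponents of $J^\circ$ on $KE$. The other exponents of $J^\circ$ equal $\log r$, and $\gamma_h>0>\gamma_{h+1}$. Therefore $\Lambda_j^\circ/\sqrt\alpha\to\Gamma_j$ for all $j\le\dim KV$. If the NE is fully mixed, then $J=J^\circ$ and the proof is complete.

\medskip\noindent\emph{Step 2: the upper bound.} Given $\eta>0$, choose an integer $\tau$ with $\Ex\log\|\wedge^jG^{(\tau)}\|\le\tau(\Gamma_j+\eta)$, and put $T_1=\lfloor\tau/\sqrt\alpha\rfloor$. By Proposition \ref{prop:limit} and uniform integrability, both $s_j(T_1)$ and $s^\circ_j(T_1)$ converge to this expectation. As $\eta$ is arbitrary, $\limsup\Lambda_j/\sqrt\alpha\le\Gamma_j$.

\medskip\noindent\emph{Step 3: a bound valid at all times.} We claim that, for all $T\ge1$,
\begin{equation}\label{eq:crude}
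T\Lambda_j\ge s_j(T)-C/\alpha .
\end{equation}
Regard $J$ as a polynomial function $J[p]$ of the strategy profile. For unit decomposable $j$-vectors $\xi$ and $\xi'$, consider the polynomial
\[
q(p^1,\dots,p^N)=\big\langle\xi',\ \wedge^j\big(J[p^N]\cdots J[p^1]\big)\xi\big\rangle
\]
on the product of $N$ copies of the strategy space. When $p$ mixes only one pair $e$, $J[p]/r$ is a shear $T_e(a)$, with $a$ ranging over an interval. So, by Lemma \ref{lem} with $U=KV$, we can fix $N$ such that $q$ is never identically zero, even for $\alpha=0$. By compactness, $\sup|q|\ge c$ uniformly in $\xi$, $\xi'$ and $\alpha\in[0,1/2]$. For a polynomial of degree at most $l$ on a fixed convex body, the set where $|q|\le\varepsilon\sup|q|$ has volume at most $C\varepsilon^{1/l}$ \citep{cw}. Hence $\int|q|^{-\theta}\le C$ for some fixed $\theta>0$.

Take the stationary chain $(z_t,F_t)$ for $J$. Let $\xi$ represent $F_1$, and let $\xi'$ be a decomposable top right singular vector of $\wedge^j(J_{N+T}\cdots J_{N+1})$. Then
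\[
(T+N)\Lambda_j=\Ex\log|J_{N+T}\cdots J_1|_{F_1}\ge s_j(T)+\Ex\log\big|q(p(z_1),\dots,p(z_N))\big| .
\]
Given $z_0$ and $z_{N+1}$, the states $z_1,\dots,z_N$ are independent of $(\xi,\xi')$. Their conditional entropy is $(N+1)\mathcal H(\sigma W_0)-\mathcal H(z_{N+1}\mid z_0)\ge-C$, since $z_{N+1}$ has bounded variance given $z_0$. The logit map is a diffeomorphism from $V$ onto the interior of the strategy space, with log-Jacobian at least $-C(1+|z|)$, and $\Ex|z_0|\le C/\alpha$. So the conditional entropy of $(p(z_1),\dots,p(z_N))$ is at least $-C/\alpha$. Gibbs' inequality gives
\[
-\theta\,\Ex\log|q|\le C/\alpha+\Ex\log\textstyle\int|q|^{-\theta}\le C'/\alpha .
\]
Since $\Lambda_j$ is bounded, \eqref{eq:crude} follows.

\medskip\noindent\emph{Step 4: the lower bound.} Fix a large $R$, and let $T$ be a multiple of $T_1$ with $T\sim R\alpha^{-3/2}$. Split $J^{\circ(T)}$ into consecutive blocks of length $T_1$. Let $X$ be the sum of $\log\|\wedge^j(\cdot)\|$ over these blocks, and let $Y=\log\|\wedge^jJ^{\circ(T)}\|$. Then $X\ge Y$ and, by Steps 1 and 2, for small $\alpha$,
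\[
\Ex(X-Y)\le(T/T_1)\,s^\circ_j(T_1)-T\Lambda_j^\circ\le2\eta R/\alpha .
\]
By \eqref{eq:close}, with probability $1-o(1)$ the $j$-th exterior power of each block of $J$ differs from that of $J^\circ$ by a relative error of at most $C^{T_1}e^{-c/\alpha}\le e^{-c/(2\alpha)}$. Expanding the product of the blocks gives
\[
\big\|\wedge^jJ^{(T)}-\wedge^jJ^{\circ(T)}\big\|\le\big((1+e^{-c/(2\alpha)})^{T/T_1}-1\big)e^X\le e^{X-c/(3\alpha)} .
\]
By Markov's inequality, $X-Y\le c/(4\alpha)$ outside an event of probability $8\eta R/c$. So $\log\|\wedge^jJ^{(T)}\|\ge Y-1$ outside an event of probability $8\eta R/c+o(1)$.

On the exceptional event, both logarithmic norms are bounded in modulus by $C\sum_{t<T}(\alpha+w(z_t))$. Divided by $T\sqrt\alpha$, this is at most a constant times one plus an average of copies of the sum in Proposition \ref{prop:stat}(ii) with $\tau=1$. It is therefore uniformly integrable, with a modulus that does not depend on $\eta$ or $R$. Since $\Ex Y\ge T\Lambda_j^\circ$, \eqref{eq:crude} yields
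\[
\liminf\Lambda_j/\sqrt\alpha\ge\Gamma_j-\epsilon(\eta R)-C/R,
\]
where $\epsilon(s)\to0$ as $s\to0$. Let $\eta\to0$ and then $R\to\infty$.\qed

\section{Proofs for the extensions}
\label{app:ext}

\subsection{Proof of Proposition \ref{prop:small}}

By Proposition \ref{prop:conv}, it suffices to bound $\Ex\gamma_1$ from below for every limit law $f$. In this proof all constants are uniform in $\sigma\in(0,1]$.

Let $\bar N$ be the mean number of switches per unit time. Propositions \ref{prop:stat}(ii) and \ref{prop:limit} show that $\Ex w(z_0)/\sqrt\alpha$ converges to the mean total amplitude per unit time, which is at most $C\bar N$. Proposition \ref{prop:stat}(iv) then gives $\Ex|u|\le C\bar N$. The speed of \eqref{eq:flow} is bounded below, so by \eqref{eq:bounded} the first switch occurs before time $C|u|$. With probability at least one half it occurs before time $2C\,\Ex|u|$, and therefore $\bar N\,\Ex|u|\ge c$. Together these two bounds give $\bar N\ge c$.

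Let $\mathcal U(G)\psi=\psi\circ G^{-1}$ be the unitary action of $\Sp(KE)$ on $L^2(KE)$. We claim that there is $\theta<1$ such that $\|\Ex\,\mathcal U(G)\|\le\theta$ whenever $G=T_{e'}(a')T_e(a)$ comes from successive switches by different players. There are finitely many types of switches. So, if the claim fails, it fails for fixed types, along some $\sigma_l\to\sigma\in[0,1]$ and unit vectors $\psi_l$. For independent copies $G$ and $\hat G$,
\[
\Ex\|\mathcal U(G)\psi_l-\mathcal U(\hat G)\psi_l\|^2=2-2\|\Ex\,\mathcal U(G)\psi_l\|^2\to0 .
\]
Push the laws $|\psi_l(z)|^2dz$ to the projective line by $z\mapsto[\ip ez:\ip{e'}z]$, and let $\nu$ be a weak limit point. By (G3), $T_e$ and $T_{e'}$ act on this line as nontrivial lower and upper triangular shears. By Proposition \ref{prop:amp}, the image of $\nu$ under $T_{e'}(a')T_e(a)$ is the same for all $a$ and $a'$ in the supports of the limiting amplitude laws. Neither support is a single point. Varying $a$ shows that $\nu$ is invariant under a nontrivial shear $T_e$, so it is the point mass at the fixed point of $T_e$. Varying $a'$ then shows that it is the point mass at the fixed point of $T_{e'}$. These points differ, which proves the claim.

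A player can switch at most $k-1$ times in a row, since each switch raises her payoff against the same action. So among $N$ switches there are at least $\lfloor N/k\rfloor$ disjoint couples of the above kind, and $\|\Ex[\mathcal U(G^{(\tau)})\mid u]\|\le\theta^{\lfloor N/k\rfloor}$. For the indicator $\psi$ of the unit ball, $\ip{\mathcal U(G)\psi}\psi\ge c\|G^{-1}\|^{-2h}\ge c'\|G\|^{-2h}$. Jensen's inequality gives
\[
2h\,\Ex\log\|G^{(\tau)}\|\ge(\tau\bar N/k-1)\log(1/\theta)-C .
\]
Letting $\tau\to\infty$, we obtain $\Ex\gamma_1\ge\bar N\log(1/\theta)/(2hk)\ge c_0$.\qed

\subsection{Proof of Proposition \ref{prop:near}}

It suffices to consider a sequence of such games with $\alpha\to0$. The matrix $M$ is replaced by $M'=M+O(\sqrt\alpha)$, still with zero diagonal blocks. So $\Phi$ changes by $O(\sqrt\alpha)$ and $J$ by $O(\sqrt\alpha\,w)$. The second bound in \eqref{eq:det} persists, $\Phi$ remains a diffeomorphism, and $\log\det J\ge d\log r-C\sqrt\alpha\,w$. Since $\Ex w\le C\sqrt{\mathcal I(\rho)}$, Eq.~\eqref{eq:fisher} becomes
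\[
\tfrac12\sigma^2\mathcal I(\rho)\le C\alpha+C\sqrt{\alpha\,\mathcal I(\rho)} .
\]
Hence $\mathcal I(\rho)\le C\alpha$ and \eqref{eq:dens} still holds.

In the proof of Proposition \ref{prop:stat}(ii), the drift $v$ changes by $o(1)$ and stays away from zero. In \eqref{eq:belief} there is an extra error $O(\sqrt\alpha)$, which is absorbed in $\eta$. The right side of \eqref{eq:energy} gains a term $C\sqrt\alpha$, so $\sqrt\alpha\,z_0$ is still tight. In Appendix \ref{app:limit}, the extra drift contributes $o(1)$ to \eqref{eq:track}, and $o(1)$ to $D_t$ over $\alpha^{-1/4}$ rounds. The shears built from $M'$ still add, because $\ip e{M'e}=0$. So Proposition \ref{prop:limit} holds, with the flow and the shears of the zero-sum game $A$. Here $KE=V$ and $J=J^\circ$, so Step 1 of Appendix \ref{app:conv} gives the conclusion of Proposition \ref{prop:conv}. The estimates follow as in the proof of Theorem \ref{thm}.\qed

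\subsection{Proof of Proposition \ref{prop:belief}}

Now $\tilde\kappa=\alpha$. Put $\hat z=\alpha z$, and define $\hat\Psi$, $\hat p$ and $\hat S$ with $\beta^\mu$ in place of $b^\mu$. Then
\[
\hat z_{t+1}=\hat z_t+\alpha\big(PM\hat p(\hat z_t)-\hat z_t+\sigma W_t\big),\qquad J_t=(1-\alpha)I+\alpha K\hat S(\hat z_t).
\]
Brouwer's theorem gives a point $\bar z=PM\hat p(\bar z)$. The function $\hat\Psi(\hat z)-\ip{\hat p(\bar z)}{\hat z}$ has bounded Hessian, and its expected increment is zero in the stationary state. By skew-symmetry,
\[
\Ex\ip{\hat p(\hat z_0)-\hat p(\bar z)}{\hat z_0-\bar z}\le C\alpha .
\]
Since $\hat\Psi$ is strictly convex on $V$, this shows that $\hat z_0\to\bar z$ in probability. In the inner product defined by $\hat S(\bar z)$, the map $K\hat S(\bar z)$ is skew. So every singular value of $J_0$ in this inner product equals $1-\alpha+O(\alpha^2+\alpha\|\hat S(\hat z_0)-\hat S(\bar z)\|)$. All exponents lie between the mean logarithms of the smallest and the largest singular value, and both are $-\alpha+o(\alpha)$.\qed

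\end{document}
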